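# Mixing Classes of Covariability Makes Non-Negative Tensor Decomposition Hard at Four Components

Claude

*Autonomous unpublished manuscript*

## Abstract

SliceTCA describes a neurons × time × trials tensor as a sum of components from three classes, and is often fitted under non-negativity constraints. For a fixed number of components, exact fitting takes polynomial time if only one class is used, or if the sign constraints are dropped. Here we determine what happens when both ingredients are present, for every fixed choice of the three ranks. Exact non-negative sliceTCA is NP-hard whenever it uses at least two classes and at least four components. All other cases take polynomial time, except that of one component per class, for which our algorithm is quasi-polynomial. With two components in each of two classes, the problem is complete for the existential theory of the reals. Its solutions, taken modulo the invariances of the model, can then have the topology of any compact set defined by rational polynomial inequalities. Extra components do not help: for every constant $R$, it is NP-hard to distinguish tensors with an exact four-component model from tensors that need more than $R$. Finally, we classify the complexity of making a given signed decomposition non-negative. All hardness results concern worst-case inputs.

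## 1 Introduction

Non-negative matrix factorization (NMF) is widely used to summarize neural activity. Deciding whether an exact NMF exists is NP-hard [Vavasis, 2009], and as hard as solving polynomial systems over the reals [Shitov, 2016]. However, these results need the number of components to grow with the input. For any fixed number, exact NMF takes polynomial time [Arora et al., 2012, Moitra, 2013].

Pellegrino et al. [2023] argued that one matrix factorization is too restrictive for neural data, whose variability may be shared across neurons, time or trials. Their method, sliceTCA, fits these three classes together using the slice rank [Tao and Sawin, 2016]. They found an invariance that moves structure between classes, and selected a unique signed solution under a rank condition. They also applied a non-negative version, fitted by stochastic gradient descent with restarts. Their models have few components, so it is natural to ask whether the fixed-rank guarantee of NMF survives the mixing of classes.

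Earlier work does not answer this question. Computing the slice rank is NP-hard when the rank is part of the input [Bläser et al., 2019], but exact signed sliceTCA takes polynomial time at fixed ranks (Methods). Fixed-rank hardness is known for matrices with missing entries [Peeters, 1996, Hardt et al., 2014, Chawin and Haviv, 2025] and for Gram factorizations with side constraints [Majumdar, 2026]. SliceTCA has neither. Karam [2023] studied the structure of signed slice decompositions, and Wang and Yuan [2026] studied the certification of non-negative decompositions into rank-one tensors.

Here we show that the guarantee fails, and we locate the failure for every triple of ranks. We then describe the possible sets of solutions, and show that neither extra components nor knowledge of the loading spaces restores tractability in general. In each case the difficulty comes from the invariance between classes.

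## 2 Results

### 2.1 Overview of the problem

A decomposition of $X\in\mathbb R^{N\times T\times K}$ of *type* $(a,b,c)$ is an expression

$$X_{ntk}=\sum_{r=1}^{a}u^{(r)}_nA^{(r)}_{tk}+\sum_{r=1}^{b}v^{(r)}_tB^{(r)}_{nk}+\sum_{r=1}^{c}w^{(r)}_kC^{(r)}_{nt}. \tag{1}$$

The three sums contain the neuron-, time- and trial-slicing components, and zero components are allowed. The decomposition is *non-negative* if all loading vectors and slices are real and non-negative. It is *signed* if no such constraint is imposed. We write $\mathcal U,\mathcal V,\mathcal W$ for the spans of the three families of loading vectors. A type is *mixed* if at least two of $a,b,c$ are positive.

The model has two invariances. One changes basis within a class. The other adds a tensor such as $u^{(r)}\otimes v^{(s)}\otimes z$ to one class and subtracts it from another. Both preserve the loading spaces. Conversely, when the loading vectors of each class are independent, they connect any two decompositions with the same loading spaces [Karam, 2023, Proposition 3.2].

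For a fixed type, $\mathrm{Fit}(a,b,c)$ asks whether a given rational tensor has a non-negative decomposition of that type. Computing the global minimum of the squared error would answer this question. The problem lies in $\exists\mathbb R$, the class of problems that reduce to the real solvability of polynomial systems. This class contains NP.

### 2.2 Two classes and four components make exact fitting hard

**Theorem 1.** *Fix a type $(a,b,c)$.*

1. *If the type is mixed and $a+b+c\ge4$, then $\mathrm{Fit}(a,b,c)$ is NP-hard. If, in addition, it is not a permutation of $(m,1,0)$ for any $m$, then the problem is $\exists\mathbb R$-complete.*
2. *In all other cases the problem is solvable in polynomial time, except that for $(1,1,1)$ our bound is $L^{O(\log L)}$, where $L$ is the input length.*

Unless NP has quasi-polynomial algorithms, the NP-hard types are therefore exactly those in the first part. In particular, adding one component of another class to a rank-three NMF makes it NP-hard. The ranks that Pellegrino et al. used for their reaching data, $(0,1,12)$, and for their multi-region data, $(3,3,2)$, are both on the hard side.

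The reason is that a loading vector can be invisible in the data. Its only role may be to carry a tensor from one class to another, so that both become non-negative. Linear algebra does not determine such a vector. Its number of free coordinates grows with the data, and every trial can constrain them.

### 2.3 The set of solutions can be arbitrarily complicated

The same mechanism gives a fixed-rank counterpart of the universality theorem for NMF [Shitov, 2016].

**Theorem 2.** *Let $S\subset\mathbb R^d$ be a compact set defined by finitely many non-strict polynomial inequalities with rational coefficients. There is a non-negative rational tensor with four neurons whose non-negative decompositions of type $(2,2,0)$ satisfy the following.*

1. *They all have the same space $\mathcal U$.*
2. *Their spaces $\mathcal V$ form a subset of the Grassmannian that is homeomorphic to $S$.*
3. *The coordinates of the point of $S$ associated with a decomposition lie in the field generated by its entries.*

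Thus a four-component model can have any finite number of exact solutions that no invariance relates. A rational tensor can also require entries of arbitrarily high algebraic degree.

### 2.4 Additional components do not restore tractability

One might hope to avoid these difficulties by fitting a larger model and tolerating a small error.

**Theorem 3.** *For every constant $R\ge4$ there is a $\tau>0$ such that it is NP-hard to distinguish the following cases for a non-negative integer tensor $X$.*

- *$X$ has a non-negative decomposition of type $(2,2,0)$.*
- *No tensor $\hat X$ with $|\hat X-X|\le\tau X$ entrywise has a non-negative decomposition with at most $R$ components, of any type.*

*This holds even for tensors that have a signed decomposition with three components.*

Using the recent coloring theorem of Fei et al. [2026], one can take $\tau=1/6$ for every $R$. By Theorem 1, the number four cannot be lowered to three in the exact problem, unless NP has quasi-polynomial algorithms.

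### 2.5 With three classes, hardness persists when the loading spaces are known

A second strategy is to fit a signed model and then use the invariances to make it non-negative. The input to $\mathrm{Rectify}(a,b,c)$ is a rational signed decomposition with independent loading vectors in each class. The problem asks whether the same tensor has a non-negative decomposition with the same type and loading spaces.

**Theorem 4.** *For a fixed type, $\mathrm{Rectify}(a,b,c)$ is solvable in polynomial time if $\min(a,b,c)=0$ or $\max(a,b,c)\le2$. Otherwise it is NP-hard. It remains so when, within each class, every nontrivial linear combination of the slices has rank greater than $2(a+b+c)$.*

The last condition is stronger than the rank hypothesis of Pellegrino et al. It forces all decompositions of the given type to share their loading spaces (Lemma 2). Each invariance is easy to search on its own: the first has a fixed number of parameters, and the second gives a linear program. It is their combination that is hard.

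## 3 Discussion

Mixing covariability classes lets sliceTCA describe more structure with fewer components. We have shown that, under non-negativity, it also removes the guarantee that small exact models can be found efficiently. At four components, the model can already encode arbitrary polynomial systems.

These results concern constructed tensors, and do not imply that gradient descent fails on recordings. They show that a general guarantee must assume something about the data. Theorem 4 indicates which assumptions suffice. Known loading spaces are enough for two classes, or for at most two components per class, but not otherwise.

Several questions remain. We do not know whether $\mathrm{Fit}(1,1,1)$ takes polynomial time, or whether any type $(m,1,0)$ is $\exists\mathbb R$-complete. The reductions for $\mathrm{Fit}(3,1,0)$ and for Theorem 4 use numbers with polynomially many bits, whereas that for Theorem 3 uses bounded integers. Finally, we do not address approximation to within a fixed fraction of the total variance.

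## 4 Methods

### 4.1 Preliminaries

We use three published results.

- **Arithmetic systems.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a solution with all variables in $[1/2,2]$. This problem is called ETR-INV [Abrahamsen et al., 2022].
- **Coloring.** For every $\chi\ge4$, it is NP-hard to distinguish $\chi$-colorable graphs from graphs that need at least $\binom{\chi}{\lfloor\chi/2\rfloor}$ colors [Krokhin et al., 2023, Theorem 1.9].
- **Real algebra.** With a fixed number of real variables, one can eliminate quantifiers, and list the realizable sign patterns of a family of polynomials, in time polynomial in their number, degrees and bit sizes [Basu et al., 2006].

We write $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix and $e_i$ for coordinate vectors. The three classes play symmetric roles, so statements about one apply to the others.

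**Lemma 1.** *$\mathrm{Fit}(a,b,c)$ reduces to $\mathrm{Fit}(a+1,b,c)$, and likewise for $\mathrm{Rectify}$.*

*Proof.* Add a new neuron $*$, together with $m>b+c$ new time points and $m$ new trials. Set the entries $(*,i,i)$ to one for $i=1,\dots,m$, and all other new entries to zero. This adds one neuron-slicing component.

Conversely, take a non-negative decomposition of the enlarged tensor. A time- or trial-slicing component that is positive at both $(*,i,i)$ and $(*,j,j)$ is positive at $(*,i,j)$, so $i=j$. Hence some neuron-slicing component is positive at some $(*,i,i)$. Its loading vector vanishes on the old neurons, since their entries at $(i,i)$ are zero. Deleting this component and restricting to the old indices gives the required decomposition, with the required spaces in the case of $\mathrm{Rectify}$. ∎

The next lemma follows the argument of Karam [2023, Proposition 3.4].

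**Lemma 2.** *Suppose $X$ has decompositions of types $(a,b,c)$ and $(a',b',c')$. If every nontrivial combination of the slices $A^{(r)}$ of the first has rank greater than $b+c+b'+c'$, then $\mathcal U\subseteq\mathcal U'$.*

*Proof.* Otherwise, contract the neuron index with a functional that vanishes on $\mathcal U'$ but not on $\mathcal U$. Each time- or trial-slicing component becomes a matrix of rank at most one. A nontrivial combination of the $A^{(r)}$ then has rank at most $b+c+b'+c'$. ∎

### 4.2 Type (2,2,0) and proof of Theorem 2

#### 4.2.1 Trials as tests on a hidden loading vector

Let $F$ be the $4\times2$ matrix with rows $(1,0),(0,1),(1,1),(1,2)$. A *test* consists of a vector $q=(0,0,q_3,q_4)$ and, for each time point $t$, a point $P_t$ of
$$Q=\{p\in\mathbb R^2:Fp\ge q\}.$$
It contributes the trial $X_{:,t,k}=FP_t-q$. A vector $y\in[0,1]^T$ *passes* the test if some affine map $z:[0,1]\to Q$ satisfies $z(y_t)\le P_t$ for all $t$.

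Besides the tests, we include the trials $Fe_i\otimes e_t$ for $i=1,2$ and three fixed time points $t$. We also include the trials $e_n\otimes\mathbf 1$ for all four neurons.

**Lemma 3.** *Every non-negative decomposition of type $(2,2,0)$ has $\mathcal U=\operatorname{col}F$ and $\mathbf 1\in\mathcal V$. Let $y\in[0,1]^T$ take both values $0$ and $1$. If such a decomposition has $\mathcal V\subseteq\operatorname{span}(\mathbf 1,y)$, then $y$ passes every test. If $y$ passes every test, there is such a decomposition with $\mathcal V=\operatorname{span}(\mathbf 1,y)$.*

*Proof.* A rank-one trial $f\otimes g$ vanishes modulo $\mathcal U$ and $\mathcal V$, so $f\in\mathcal U$ or $g\in\mathcal V$. Neither space can contain three coordinate vectors. The extra trials therefore give the first claim.

Non-negative vectors in $\operatorname{col}F$ are non-negative combinations of the columns of $F$. Non-negative vectors in $\operatorname{span}(\mathbf 1,y)$ are non-negative combinations of $\mathbf 1-y$ and $y$. So each test can be written as
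$$FP_t-q=FA_t+(1-y_t)B_0+y_tB_1,\qquad A_t,B_0,B_1\ge0.$$
Let $z(0)$ and $z(1)$ be the first two entries of $B_0$ and $B_1$. The first two rows give $A_t=P_t-z(y_t)$. At time points where $y_t=j\in\{0,1\}$, the equation then gives $B_j=Fz(j)-q$. Hence $y$ passes.

Conversely, these formulas turn a passing map $z$ into non-negative $A_t,B_0,B_1$. Each extra trial lies in a single class. ∎

#### 4.2.2 Linear tests

First take $q=(0,0,1,0)$, so that $Q=\{p\ge0:p_1+p_2\ge1\}$. If $P_t$ lies on the edge $p_1+p_2=1$, then passing forces $z(y_t)=P_t$.

*Range test.* Reserve time points $t_0,t_1$ and set $P_{t_0}=(0,1)$ and $P_{t_1}=(1,0)$. Set $P_t=(\beta_t,1-\alpha_t)$ elsewhere, where $[\alpha_t,\beta_t]\subseteq[0,1]$. Both coordinates of $z$ are non-constant and non-negative on $[0,1]$, and they vanish at $y_{t_0}$ and $y_{t_1}$ respectively. Thus $\{y_{t_0},y_{t_1}\}=\{0,1\}$.

By Lemma 3, this rules out $\mathcal V=\operatorname{span}(\mathbf 1)$, since a vector with $y_{t_0}=y_{t_1}$ would then pass. Replacing $y$ by $\mathbf 1-y$ if needed, we assume $y_{t_0}=0$ and $y_{t_1}=1$. Then $z(s)=(s,1-s)$, and the test says exactly that $\alpha_t\le y_t\le\beta_t$ for all $t$.

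*Midpoint test.* At three time points $i,j,l$, set $P=(\theta,1-\theta)$ with $\theta=\frac12,\frac9{16},\frac58$ respectively. Set $P_t=(1,1)$ elsewhere. Passing implies $y_j=(y_i+y_l)/2$. Conversely, if this holds and $|y_i-y_l|\ge1/4$, then $z=(\zeta,1-\zeta)$ passes, where
$$\zeta(s)=\frac12+\frac{s-y_i}{8(y_l-y_i)}\in[0,1].$$

*Addition.* For each coordinate $y_i$ confined to $[1/4,3/4]$, add coordinates $y_i'=y_i/2$ and $y_i''=(1+y_i)/2$ by midpoint tests with $t_0$ and $t_1$. Any $y_i'$ and $y_j''$ are at least $1/4$ apart. Requiring $(y_i',y_j'')$ and $(y_l',y_m'')$ to have a common midpoint therefore imposes exactly $y_i+y_j=y_l+y_m$.

A *register* is a coordinate confined to within $1/100$ of a center $\frac13$, $\frac12$ or $\frac23$. Its *value* is its deviation from that center. The range test supplies constants. So we can copy values between centers, and add or subtract them.

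#### 4.2.3 A curved test

Take $q=(0,0,10,15)$ and translate the plane by $(-5,-5)$, so that
$$Q=\{p:\ p_1+p_2\ge0,\ \ p_1+2p_2\ge0,\ \ p_1,p_2\ge-5\}.$$
Consider registers $y_i=\frac13+\xi$, $y_j=\frac13+\eta$ and $y_l=\frac23+\zeta$. In the translated coordinates set $P_i=(\frac23,10)$, $P_j=(10,0)$, $P_l=(10,-1)$, and $P_t=(10,10)$ elsewhere. We claim that the test is passed exactly when
$$\Phi:=3\xi\eta-5\xi+2\eta+2\zeta\ge0.$$

Put $x=y_i$ and $m=2x/(1+x)$, and note that $y_j<m<y_l$. Every affine map $z=(f,g)$ satisfies
$$(1-x)\,[f(0)+g(0)]+x\,[f(1)+2g(1)]=f(x)+(1+x)\,g(m). \tag{2}$$
Let $g_*(s)=(y_j-s)/(y_l-y_j)$. Expanding gives
$$\Phi=3(y_l-y_j)\left[\tfrac23+(1+x)g_*(m)\right].$$
If $z$ passes, the left side of (2) is non-negative, while $f(x)\le\frac23$ and $g(m)\le g_*(m)$. Hence $\Phi\ge0$.

Conversely, take $g=g_*$, $f(0)=-g(0)$ and $f(1)=-2g(1)$. The left side of (2) vanishes, so $\Phi\ge0$ gives $f(x)\le\frac23$. Since $g(0)\in(0.9,1.1)$ and $g(1)\in(-2.2,-1.8)$, both $z(0)$ and $z(1)$ lie in $Q\cap[-5,5]^2$. Thus $z$ passes.

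Given values $\lambda,\mu,\nu$, apply this test twice, with
$$\xi=\pm2\lambda,\qquad\eta=\mu,\qquad\zeta=\pm5\lambda-\mu\mp3\nu.$$
Then $\Phi=\pm6(\lambda\mu-\nu)$, so the two tests impose $\lambda\mu=\nu$.

#### 4.2.4 Encoding polynomial systems

Consider equations $x_i+x_j=x_l$ and $x_ix_j=x_l$, with each variable confined to a rational interval in $[-2,2]$. Store $\varepsilon x_i$ in a register, where $\varepsilon=10^{-4}$. Impose a product by requiring $(\varepsilon x_i)(\varepsilon x_j)$ and $\varepsilon\cdot(\varepsilon x_l)$ to equal the same new register. All intermediate values stay below $1/100$ in magnitude.

Every auxiliary coordinate is a polynomial in $x$. The passing vectors $y$ therefore correspond bijectively to the solutions, and the tensor has polynomial size. ETR-INV is a special case, so $\mathrm{Fit}(2,2,0)$ is $\exists\mathbb R$-hard.

For Theorem 2, rescale $S$ by a rational factor into $[-1,1]^d$. Scale each defining polynomial so that its coefficients have absolute sum at most one. Introduce a variable for each intermediate result in its evaluation, and confine its final value to $[0,1]$. This gives a system of the above form.

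The map $x\mapsto\operatorname{span}(\mathbf 1,y)$ is continuous and injective on the compact set $S$, so it is a homeomorphism onto its image. Finally, $y=(v-v_{t_0}\mathbf 1)/(v_{t_1}-v_{t_0})$ for any non-constant time loading vector $v$, which proves the statement about fields. ∎

### 4.3 Type (2,1,1)

We encode arithmetic by points and lines, in the tradition of von Staudt and Mnëv [1988]. The unknowns are points $(y_n,\gamma_n)$ and affine functions $f_t$. For chosen pairs $(n,t)$, we confine the *offset*
$$D_{nt}=f_t(y_n)-\gamma_n$$
to an interval $[\alpha_{nt},\beta_{nt}]$, which may be a single number.

Start with two lines $f_0,f_1$ and two points. The offsets of $f_0$ at these points are $0,0$, and those of $f_1$ are $0,1$. Subtracting $f_0$ and changing the horizontal coordinate affinely, we may assume that $f_0=0$, that $f_1(y)=y$, and that the points are $(0,0)$ and $(1,0)$.

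A point with zero offset from $f_0$ lies on the axis. Its offset from $f_1$ confines it to any chosen interval. A new line with offsets $0,1,2$ at three axis points forces the second to be the midpoint of the others. This is achievable with slope of magnitude at most four if the outer points are at least $1/2$ apart.

Given an ETR-INV instance, represent each $x_i$ by an axis point in $[1/2,2]$, fixed at $1$ if required. Using midpoints and the constants $0$ and $1/2$, add the axis points $-x_i$, $1+x_i$ and $x_i/2$.

- For $x_i+x_j=x_l$, require $x_i/2$ to be the midpoint of $-x_j$ and $x_l$.
- For $x_ix_j=1$, add the lines $1-y/x_i$ and $(1-y)/x_j$. The first is specified by its offsets at $0$ and $x_i$, and the second by its offsets at $1$ and $1+x_j$. Require a new point to lie on both lines and on $f_1$. They meet $f_1$ at $x_i/(1+x_i)$ and $1/(1+x_j)$, which agree exactly when $x_ix_j=1$.

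Also add six dummy points and six dummy lines, the $i$th point lying on the $i$th line. A solvable instance then has a realization with $|D_{nt}|\le21$ for all pairs. Give every unconstrained pair the interval $[-H,H]$, where $H=50$. With both $t$ and $k$ ranging over the lines, define the non-negative tensor
$$X_{ntk}=H(J-I)_{tk}+\beta_{nt}-\alpha_{nk}. \tag{3}$$

Given such a realization, we have
$$X_{ntk}=\big[H(J-I)_{tk}+f_t(y_n)-f_k(y_n)\big]+\big[D_{nk}-\alpha_{nk}\big]+\big[\beta_{nt}-D_{nt}\big].$$
All three brackets are non-negative. The first is affine in $y_n$, so it is a non-negative combination of $y_n-\min y$ and $\max y-y_n$. This is a decomposition of type $(2,1,1)$.

Conversely, (3) is a signed decomposition of type $(1,1,1)$ with constant loading vectors. Each of its slices contains a $6\times6$ block $H(J-I)$, and so has rank at least six. By Lemma 2, all three loading spaces of any decomposition of type $(2,1,1)$ contain $\mathbf 1$. A non-negative one therefore has the form
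$$X_{ntk}=A'_{tk}(y_n)+B'_{nk}+C'_{nt}$$
for some vector $y$, with $A'_{tk}$ affine and all three terms non-negative.

Fixing $k$ and comparing with (3) shows that $\beta_{nt}-C'_{nt}=f_t(y_n)-\gamma_n$ for some affine functions $f_t$ and numbers $\gamma_n$. Since
$$0\le C'_{nt}\le X_{ntt}=\beta_{nt}-\alpha_{nt},$$
all offset constraints hold. Thus $\mathrm{Fit}(2,1,1)$ is $\exists\mathbb R$-hard. ∎

### 4.4 A monotone system with one parameter

It is known that a single quadratic condition makes linear feasibility NP-hard [Pardalos and Vavasis, 1991, Matsui, 1996]. We need a monotone version. It uses the relation between the tent map and the square function, familiar from Yarotsky [2017].

Given a formula with $m$ Boolean variables and three literals per clause, put $d=3m+3$. Consider the following system in $x\in[-1,1]$ and $p_i,q_i$ for $0\le i\le d$:
$$\begin{gathered}p_0=1+2x,\qquad q_0=1-2x,\\ p_{i+1}\le\tfrac12(p_i+q_i)-4^{-i},\qquad q_{i+1}\le p_i,\qquad q_{i+1}\le q_i,\\ \sum_{\text{literals}}4^{3j}(r+x^2)\ge\tfrac{49}{16}\quad\text{for each clause.}\end{gathered}\tag{4}$$
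Here $r=p_{3j}$ for a positive occurrence of variable $j$, and $r=q_{3j}$ for a negative one.

**Lemma 4.** *System (4) is solvable exactly when the formula is satisfiable. In that case it has a solution with $|p_i|,|q_i|\le4$.*

*Proof.* Let $\xi_0=x$ and $\xi_{i+1}=2|\xi_i|-1$. Put
$$\bar p_i=4^{-i}(1+\xi_i)^2-x^2,\qquad\bar q_i=4^{-i}(1-\xi_i)^2-x^2.$$
These have the prescribed initial values, and satisfy $\bar p_{i+1}=\frac12(\bar p_i+\bar q_i)-4^{-i}$ and $\bar q_{i+1}=\min(\bar p_i,\bar q_i)$. By induction, every solution has $p_i\le\bar p_i$ and $q_i\le\bar q_i$.

Each clause thus gives $\sum(1\pm\xi_{3j})^2>3$, so one of its literals has $\pm\xi_{3j}>0$. Declaring variable $j$ true when $\xi_{3j}>0$ satisfies the formula.

Conversely, take a satisfying assignment. Set $\xi_d=1$ and $\xi_i=\pm(1+\xi_{i+1})/2$, using the minus sign only when $i=3j$ and variable $j$ is false. Then $|\xi_{3j}|\ge3/4$. With $x=\xi_0$, $p=\bar p$ and $q=\bar q$, every true literal contributes at least $49/16$, and the others are non-negative. ∎

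An *averaging system* has unknowns $x\in[-1,1]$ and $s_t>0$. Each constraint involves distinct indices and has one of two forms:

- **(E)** $s_i=\kappa(1+\varepsilon x)s_j$, with rational $\kappa\in[0.9,1.1]$ and $|\varepsilon|\le1/11$.
- **(A)** $s_i\le(s_j+s_l)/2$.

**Lemma 5.** *From the formula one can compute in polynomial time an averaging system that is solvable exactly when the formula is satisfiable. If solvable, it has a solution with all $s_t\in[0.9,1.1]$.*

*Proof.* By homogeneity, take $s_0=1$. Write $s_t=1+\sigma_t/256$, so that (A) has the same form in the variables $\sigma_t$. Constraints (E) provide copies of variables, and variables $\sigma$ equal to $1\pm2x$ or to any rational constant in $[-1,1]$. Two of them, with $\varepsilon=\pm2^{-e}/16$, provide $\sigma=-4^{-e}x^2$ for any integer $e\ge0$.

We can also impose
$$\sigma\le c_0+\sum_jc_j\sigma_j \tag{5}$$
when $|c_0|\le1/2$ and the $c_j$ are positive dyadic rationals with sum at most $1/2$. A constant variable $c_0/(1-\sum_jc_j)$ turns the right side into a convex combination. Expand its weights in binary. The smallest weight occurs an even number of times. Repeatedly replace two terms of that weight by a new variable of twice the weight, bounded by their average through (A). At the last step, use $\sigma$ in place of a new variable.

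Now use the variables $\hat p_i=4^{-i}p_i$ and $\hat q_i=4^{-i}q_i$. The recurrences in (4) become
$$\hat p_{i+1}\le\tfrac18(\hat p_i+\hat q_i)-4^{-2i-1},\qquad\hat q_{i+1}\le\tfrac14\hat p_i,\qquad\hat q_{i+1}\le\tfrac14\hat q_i.$$
For a clause, let $W=\sum4^{3j}<4^d$. Its inequality is equivalent to
$$-4^{-d}x^2\le16^{-d}\Big[\sum16^{3j}\hat r+(4^d-W)(-x^2)-\tfrac{49}{16}\Big].$$
All of these have the form (5). For a satisfiable formula, take the solution of Lemma 4 and set each averaging variable equal to its bound. Then every $s_t$ is within $1/16$ of one. ∎

### 4.5 Type (3,1,0)

We use the nested-cone view of NMF [Vavasis, 2009]. Let $F$ have rows
$$(0,0,1),\quad(1,1,0),\quad(1,3,0),\quad(1,0,5),\quad(0,1,5),$$
and let $\Lambda=\{p:Fp\ge0\}$. For $\mu\in[3,5]$, let $\Delta_\mu\subset\Lambda$ be the cone generated by $e_1$, $e_2$ and $(-\mu,\mu,1)$. In the coordinates
$$d(p)=(p_1+\mu p_3,\ p_2-\mu p_3,\ p_3),$$
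this cone is $\{d\ge0\}$, and $\Lambda$ is defined by the non-negativity of
$$d_3,\quad d_1+d_2,\quad d_1+3d_2+2\mu d_3,\quad d_1+(5-\mu)d_3,\quad d_2+(5+\mu)d_3. \tag{6}$$
The substitution $x=(11-3\mu)/(\mu-1)$ maps $[3,5]$ bijectively to $[-1,1]$.

Take the system of Lemma 5. By adding copies, assume that every $s_t$ occurs in a constraint (E). Use one time point per variable. Each trial has the form $X_{:,t,k}=FP_t$ with $P_t\in\Lambda$, and there are three kinds.

1. For each $g\in\{e_1,e_2,(-3,5,1)\}$ and each $t\in\{0,1\}$, set $P_t=g$ and all other points to zero.
2. For (E), set $P_i=(-1,1,1)$ and $P_j=\kappa(11\varepsilon-1,\,1-11\varepsilon,\,1-3\varepsilon)$.
3. For (A), set $P_i=(100,0,4)$, $P_j=(0,100,6)$ and $P_l=(100,100,3)$.

In the last two kinds, all other points are $(100,100,4)$.

*A decomposition gives a solution.* Suppose $X_{:,t,k}=UA_{tk}+v_tB_k$ is a non-negative decomposition of type $(3,1,0)$. For at least one $t\in\{0,1\}$, the vector $v$ is not a nonzero multiple of $e_t$. The time component vanishes on the three trials of the first kind with that $t$. Thus $\operatorname{col}U=\operatorname{col}F$, and $U=F\Gamma$, where the three columns of $\Gamma$ generate a cone $\Delta\subseteq\Lambda$ containing all three points $g$.

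The vectors $e_1,e_2$ span extreme rays of $\Lambda$, so up to scale they are generators of $\Delta$. Write the third generator as $(g_1,g_2,1)$, where $g_1+g_2\ge0$. Since $(-3,5,1)\in\Delta$, we have $g_1\le-3$ and $g_2\le5$. Hence $\Delta\subseteq\Delta_\mu$ for $\mu=g_2\in[3,5]$.

In a trial for (E), put $\lambda_i=\mu-1$ and $\lambda_j=\kappa(\mu-1)(1+\varepsilon x)$. The first two $d$-coordinates of $P_i$ and $P_j$ are $(\lambda_i,-\lambda_i)$ and $(\lambda_j,-\lambda_j)$. These points lie outside $\Delta_\mu$, so every $v_t$ is positive. Put $s_t=1/v_t$. Each $B_k$ equals $Fz$ for some $z\in\Lambda$, and $P_t-v_tz\in\Delta_\mu$. In other words,
$$d(z)\le s_t\,d(P_t)\quad\text{for all }t. \tag{7}$$

For (E), the inequality $d_1(z)+d_2(z)\ge0$ gives
$$\min(s_i\lambda_i,s_j\lambda_j)\ge\max(s_i\lambda_i,s_j\lambda_j),$$
which is the required equation. For (A), condition (7) gives $d(z)\le(6\mu s_j,-4\mu s_i,3s_l)$. The third expression in (6) then yields $s_j-2s_i+s_l\ge0$.

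*A solution gives a decomposition.* Take a solution with all $s_t\in[0.9,1.1]$. Use $v_t=1/s_t$, and use the images under $F$ of the generators of $\Delta_\mu$ as neuron loading vectors. It suffices to find, for each trial, a point $z\in\Lambda$ satisfying (7).

For the first kind, take $z=0$. For (E), take whichever of $s_iP_i$ and $s_jP_j$ has the smaller third coordinate. For (A), take $d(z)=(6\mu s_j,-4\mu s_i,3s_l)$. This point lies in $\Lambda$: the third expression in (6) is non-negative by (A), the second is at least $\mu$, the last is at least $13.5-1.7\mu>0$, and the other two are positive.

In the last two cases $d(z)\le(33,0,3.3)$. Every coordinate of $s_td(P_t)$ not used to define $z$ is at least the corresponding coordinate of $(90,0,3.6)$. So (7) holds, and $\mathrm{Fit}(3,1,0)$ is NP-hard. ∎

Every mixed type with at least four components dominates a permutation of $(3,1,0)$, $(2,2,0)$ or $(2,1,1)$. It dominates one of the last two unless it is a permutation of some $(m,1,0)$. Lemma 1 now proves the first part of Theorem 1.

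### 4.6 Hardness of rectification

By Lemma 1, it suffices to treat type $(3,1,1)$. Replace $x^2$ in (4) by a variable $\sigma$, and put $\rho=x+1$ and $\rho'=\sigma+2x+1$. This gives a linear system together with the single equation $\rho'=\rho^2$. By introducing partial sums and using the bounds of Lemma 4, we may assume that each linear constraint is two-sided and involves at most three variables.

#### 4.6.1 Encoding the linear constraints

We use unknown vectors $f_t\in\mathbb R^3$ with $f_0=0$, unknown numbers $\gamma_n$, and known rows $F_n\ge0$. As before, we confine selected offsets
$$D_{nt}=F_n\cdot f_t-\gamma_n$$
to intervals $[\alpha_{nt},\beta_{nt}]$. A row with zero offset at $t=0$ has $\gamma_n=0$, and can bound $F_n\cdot f_t$. A row with zero offsets at $t$ and $t'$ imposes $F_n\cdot f_t=F_n\cdot f_{t'}$.

For each variable $\theta$, create the six vectors $\theta h$, where $h\in\{\pm1\}^3$ is non-constant. The line through $h$ is defined by two equations of the form $f^i+f^j=0$ on the coordinates of $f$. Equating coordinates in which two sign vectors agree ties all six to the same $\theta$.

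We can now copy $\pm\theta$ into any coordinate of a new vector. A constraint with coefficients $c_1,c_2,c_3$ is then imposed by the row $(|c_1|,|c_2|,|c_3|)$. In the same way, create four *special* vectors
$$e_1,\qquad e_2,\qquad(\rho,1,\rho+1),\qquad(\rho',\rho,\rho'+\rho).$$

Include the rows $e_1,e_2,e_3$, each with zero offset at $t=0$, and one unconstrained row $(1,1,-1)$. Then $F$ has rank three, and
$$\Lambda=\{p:Fp\ge0\}=\{p\ge0:p_1+p_2\ge p_3\}.$$
Choose $H$, of polynomial bit length, to exceed all $|D_{nt}|$ and all $4\|f_t\|_\infty$ in a solution given by Lemma 4. Give unconstrained pairs the interval $[-H,H]$.

Set $P_{tk}=0$ if $t=k$, or if $t$ is special and $k=0$. Otherwise set $P_{tk}=H(2,2,1)$. The input is the signed decomposition
$$X_{ntk}=F_n\cdot P_{tk}+\beta_{nt}-\alpha_{nk}, \tag{8}$$
whose loading spaces are $\operatorname{col}F$, $\operatorname{span}(\mathbf 1)$ and $\operatorname{span}(\mathbf 1)$.

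#### 4.6.2 Correctness

Given a solution, let $\Delta\subset\Lambda$ be generated by the first three special vectors. Then
$$X_{ntk}=F_n\cdot(P_{tk}+f_t-f_k)+(D_{nk}-\alpha_{nk})+(\beta_{nt}-D_{nt}).$$
The fourth special vector is $\rho$ times the third, so it lies in $\Delta$. Also, $\Delta$ contains every $p$ with $p_1,p_2\ge p_3\ge0$. By the choice of $H$, each $P_{tk}+f_t-f_k$ lies in $\Delta$. This gives a non-negative decomposition with the required spaces.

Conversely, such a decomposition has the form $F_n\cdot P'_{tk}+B'_{nk}+C'_{nt}$. Here $B',C'\ge0$, and all $P'_{tk}$ lie in a cone $\Delta\subseteq\Lambda$ with three generators. Since $F$ is injective, comparison with (8) gives $P'_{tk}-P_{tk}=f_t-g_k$ for some vectors $f_t,g_k$, where we may take $f_0=0$. It also gives
$$\beta_{nt}-C'_{nt}=F_n\cdot f_t-\gamma_n$$
for some numbers $\gamma_n$. As $0\le C'_{nt}\le X_{ntt}=\beta_{nt}-\alpha_{nt}$, all linear constraints hold.

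On the rows $e_1,e_2,e_3$ we have $X_{n00}=0$. Thus $P'_{00}=0$ and $g_0=0$. Each special vector $f_t=P'_{t0}$ therefore lies in $\Delta$.

The extreme rays $e_1,e_2$ of $\Lambda$ must be generators of $\Delta$, and they lie strictly off the facet $p_1+p_2=p_3$. So $\Delta$ meets this facet in at most one ray. The last two special vectors lie on that facet and must be proportional. Hence $\rho'=\rho^2$.

#### 4.6.3 Raising the ranks of the slices

Add three blocks of $m$ dummy indices $t$. For distinct $t,k$ within a block, let $P_{tk}$ be $H(2,2,1)$, $H(3,2,1)$ or $H(2,3,1)$, according to the block. Add $m$ dummy rows $e_1$, each with a single zero offset, at distinct dummy indices. Both directions above still hold, with $f_t=0$ on the dummy indices.

The three vectors are independent, so every nontrivial combination of the neuron slices contains a nonzero multiple of the $m\times m$ matrix $J-I$. So do $\alpha$ and $\beta$. The blocks added in Lemma 1 can also be taken of size at least $m$. Choosing $m>2(a+b+c)$ proves the hardness statements of Theorem 4. ∎

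### 4.7 Proof of Theorem 3

We reduce from graph coloring. Rounding a factorization to a coloring is also the approach of Hardt et al. [2014] and Chawin and Haviv [2025]. Fix $\chi\ge3$, and put
$$N=4^R+1,\qquad\kappa=2\chi-3,\qquad\tau=\frac1{2\kappa}.$$
The time points are the vertices of the graph. There is one trial for each edge $ij$ and each $m\in\{1,\dots,N\}$. Writing $s=n-m$, set
$$X_{n,t,(ij,m)}=\kappa|s|+\begin{cases}s,&t=i,\\-s,&t=j,\\\kappa N,&\text{otherwise.}\end{cases}$$
The first term is independent of $t$, and the second is affine in $n$. So $X$ has a signed decomposition of type $(2,1,0)$.

*Colorable graphs.* Let $y_t\in\{1,\dots,\chi\}$ be a proper coloring. For an edge $ij$, the function
$$\zeta(y)=\frac{2y-y_i-y_j}{y_i-y_j}$$
equals $1$ at $y_i$ and $-1$ at $y_j$. It is bounded in magnitude by $\kappa$ on $[1,\chi]$. Hence $\kappa|s|+s\zeta(y_t)$ is a non-negative combination of $y_t-1$ and $\chi-y_t$.

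The remainder of $X$ is zero for $t=i,j$, and is $\kappa N-s\zeta(y_t)$ otherwise. It is affine in $n$ and non-negative, so it is a non-negative combination of $n-1$ and $N-n$. This is a decomposition of type $(2,2,0)$.

*Approximate decompositions give colorings.* Suppose $|\hat X-X|\le\tau X$, and $\hat X$ has a non-negative decomposition with at most $R$ components. Discard zero components and scale each time loading vector to have maximum one. The entries of its slice are then at most $\max\hat X\le3\kappa N$. Color vertex $t$ by the tuple
$$\big(\lfloor4\kappa NR\,v_t^{(r)}\rfloor\big)_r.$$

Suppose an edge $ij$ is monochromatic. The total contribution of the time-slicing components then differs by at most $3/4$ between $t=i$ and $t=j$. Let $Y_t(n,m)$ be the contribution of the other components to $\hat X_{n,t,(ij,m)}$. For fixed $t$, each of these components has rank at most one in $(n,m)$. Thus $Y=Y_i+Y_j$ is a sum of at most $2R$ non-negative rank-one matrices.

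If $n=m$, the two entries of $\hat X$ vanish, so $Y(n,n)=0$. If $n\ne m$, they differ by at least
$$2|s|-2\tau\kappa|s|=|s|\ge1,$$
so $Y(n,m)>0$. The rows of $Y$ therefore have $N$ distinct supports. But the support of a row is determined by which rank-one terms are nonzero on it. This gives $N\le2^{2R}$, a contradiction.

The coloring is thus proper, and uses at most $(4\kappa NR+1)^R$ colors. For fixed $R$ this is polynomial in $\chi$. It is less than $\binom{\chi}{\lfloor\chi/2\rfloor}$ for a sufficiently large constant $\chi$, which proves the theorem. ∎

Fei et al. [2026, Corollary 1.7] show that it is NP-hard to distinguish 3-colorable graphs from graphs that need more than any given constant number of colors. With that result one may take $\chi=3$, which gives $\tau=1/6$.

### 4.8 Algorithms for the remaining types

A single class is exact NMF of an unfolding, which takes polynomial time at fixed rank [Arora et al., 2012].

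#### 4.8.1 Two classes with finitely many parameters

Suppose $c=0$, and the loading matrices $U,V$ have independent columns that depend linearly on a fixed number of parameters $\theta$. We allow any polynomial-size list of sign conditions on $\theta$. Enumerate row sets $I,I'$ and require $U_I$ and $V_{I'}$ to be invertible.

For a trial $M=UA+BV^\top$, the $a\times b$ matrix $B_I$ determines both factors:
$$A=U_I^{-1}(M_{I,:}-B_IV^\top),\qquad B=(M_{:,I'}-UA_{:,I'})V_{I'}^{-\top}.$$
Feasibility of this trial is therefore a formula in $\theta$ with $ab$ quantified variables. Eliminate the quantifiers separately for each trial. Then test the conjunction, together with $U,V\ge0$. This takes polynomial time.

Taking $\theta$ to be the two changes of basis solves $\mathrm{Rectify}(a,b,0)$.

If instead $\max(a,b,c)\le2$, intersect each loading space with the non-negative orthant. If the intersection does not span the space, the answer is no. Otherwise its extreme rays give a rational basis, of which every non-negative loading vector is a non-negative combination. With these bases, the problem is a linear program in the slices. This completes Theorem 4. ∎

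#### 4.8.2 Loading vectors from fibers

A *fiber* of $X$ is a vector obtained by fixing two indices. Given a decomposition, let $\Pi_{\mathcal U}x=x-UU_I^{-1}x_I$, where $U$ is a basis of $\mathcal U$ and $U_I$ is invertible. This projection has kernel $\mathcal U$ and at most $a+1$ nonzero entries per row. Define $\Pi_{\mathcal V}$ and $\Pi_{\mathcal W}$ similarly. A signed decomposition with these spaces exists exactly when
$$(\Pi_{\mathcal U}\otimes\Pi_{\mathcal V}\otimes\Pi_{\mathcal W})X=0. \tag{9}$$

Let $\mathcal U_0\subseteq\mathcal U$ be the span of the neuron fibers of $(\mathrm{Id}\otimes\Pi_{\mathcal V}\otimes\Pi_{\mathcal W})X$. It can replace $\mathcal U$ in a signed decomposition. It also lies in the span of at most $a(b+1)(c+1)$ fibers of $X$. Define $\mathcal V_0$ and $\mathcal W_0$ likewise.

A signed decomposition with the fewest components has $\mathcal U_0=\mathcal U$, $\mathcal V_0=\mathcal V$ and $\mathcal W_0=\mathcal W$. Enumerating fibers and solving (9) therefore decides the signed problem in polynomial time for every fixed type.

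**Lemma 6.** *If $X$ has a non-negative decomposition of type $(1,1,0)$, $(2,1,0)$ or $(1,1,1)$, then it has one of the same type in which each loading vector is the positive part of a linear combination of at most four fibers.*

*Proof.* We use two facts. First, a non-negative matrix of rank at most two has a non-negative factorization of that rank [Cohen and Rothblum, 1993].

Second, suppose $X=u\otimes A+v\otimes B\ge0$, with $0\ne v\ge0$ and $u=u_+-u_-$ split into its positive and negative parts. Then $X$ has a non-negative decomposition with loading vectors $u_+,u_-,v$. To see this, write a trial as $M=uf^\top+gv^\top$. Let $\lambda$ and $\mu$ be the minimum and maximum of $f_t/v_t$ over the support of $v$. Then
$$M=u_+(f-\lambda v)^\top+u_-(\mu v-f)^\top+g'v^\top,\qquad g'_n=\min_{v_t>0}M_{nt}/v_t\ge0.$$
Off the support of $v$ we have $uf_t\ge0$. So each of the first two coefficient vectors is non-negative whenever its loading vector is nonzero.

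Now choose a non-negative decomposition within the allowed type that has the fewest nonzero components. If $\mathcal U_0=0$ for a nonzero $\mathcal U$, at most two components remain, with non-negative loading vectors. The two facts then give a smaller non-negative decomposition, which is impossible. The same holds for the other classes. So every one-dimensional loading space equals its reduced space.

The only remaining obstacle is $\dim\mathcal U=2$ with $\mathcal U_0=\operatorname{span}(u)$. By minimality, a time loading vector $v$ is then present. The second fact replaces the neuron loading vectors by $u_+$ and $u_-=(-u)_+$. In all cases, the fiber bound above is at most four. ∎

We may thus enumerate the fibers and the sign patterns of their combinations. In each case the loading vectors are linear in at most twelve parameters $\theta$. Zero components can be removed, and proportional loading vectors merged. Section 4.8.1 now decides types $(1,1,0)$ and $(2,1,0)$ in polynomial time.

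#### 4.8.3 One component per class

For type $(1,1,1)$, first test the smaller types. We may then assume that $u,v,w$ are nonzero with known supports, and impose (9). Successive projection gives slices $A^\circ,B^\circ,C^\circ$ that are rational functions of $\theta$ of bounded degree. By Karam [2023, Proposition 3.2], all slices with these loading vectors have the form
$$A=A^\circ+v\otimes z-y\otimes w,\quad B=B^\circ+x\otimes w-u\otimes z,\quad C=C^\circ+u\otimes y-x\otimes v.$$
Replace $x_n,y_t,z_k$ by $x_n/u_n,\ y_t/v_t,\ z_k/w_k$ wherever the denominator is positive. Each non-negativity constraint becomes a bound on a difference of two unknowns, a bound on one unknown, or a condition on $\theta$ alone. Apart from the conditions on $\theta$, feasibility is therefore equivalent to the absence of a negative cycle in a graph on $N+T+K+1$ vertices. Its arc weights are rational functions of $\theta$.

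Repeated min-plus squaring detects a negative cycle in $O(\log L)$ rounds. Each round makes polynomially many comparisons between sums of $O(L)$ arc weights. These sums have polynomial degree and bit size in a fixed number of variables. We can therefore list the realizable outcomes of a round in polynomial time, and branch on them.

There are $L^{O(\log L)}$ branches. Each ends with a polynomial-time test of sign conditions on $\theta$. This completes Theorem 1. ∎
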